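# Completely Generalized Quasivariational Inequalities with a Multivalued Discontinuous Principal Term

Claude

*Autonomous unpublished manuscript*

**Abstract:** The existence theorem of Liu, Ume and Kang for completely generalized quasivariational inequalities in Hilbert space needs a single-valued Lipschitz principal term. We allow this term to be multivalued and discontinuous. It must have closed bounded convex values and be hemicontinuous, and its support functions must grow at a rate $m$ along cones of half-angle $\theta$. The Lipschitz and strong monotonicity assumptions on the other data are kept, and no compactness is used. When $\theta$ and $m$ exceed two explicit thresholds, we prove existence, an error bound and Lipschitz dependence of the solution set on the right-hand side. Neither threshold can be lowered, and convexity cannot be omitted. For Lipschitz, relaxed one-sided Lipschitz principal terms with such values, we determine exactly which constants guarantee solvability, and show that a projection algorithm converges linearly for all of them.

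**AMS Subject Classification:** 47J20, 49J40, 47H04

**Key Words:** completely generalized quasivariational inequality, relaxed one-sided Lipschitz mapping, support function, projection method, error bound

## 1. Introduction

Existence theorems for quasivariational inequalities are often proved by showing that a projection step is a contraction. Consider the classical problem, with a $\tau$-strongly monotone, $L$-Lipschitz operator and projections that depend $\mu$-Lipschitz continuously on the state. Noor and Oettli [11] proved solvability for $\mu<1-\sqrt{1-\tau^2/L^2}$. Nesterov and Scrimali [10] reached $\mu<\tau/L$, and Wachsmuth [14] showed that this bound is sharp. More recent projection methods for single-valued problems can be found in [13] and [15].

Liu, Ume and Kang [8] posed a much wider problem, with four multivalued mappings $A,B,C,D$. In their existence theorem, however, the principal mapping $A$ is single-valued and Lipschitz continuous. There is an obstacle behind this: a monotone multivalued mapping that is Lipschitz in the Hausdorff metric is single-valued (see Liu and Li [7]). The relaxed one-sided Lipschitz condition of Donchev (see [2]) avoids the obstacle. Unconstrained inclusions under conditions of this kind were solved by Donchev and Georgiev [3], by Beyn and Rieger [1] in finite dimensions, and by Rieger and Weth [12] in separable Hilbert spaces under additional assumptions. These results do not cover moving constraints.

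In this paper we solve the problem of [8] with $A$ multivalued, assuming that the principal term has closed bounded convex values. Theorem 3.1 replaces Lipschitz continuity of this term by hemicontinuity and a monotonicity condition along cones. Its proof uses descent of a residual, since no contraction is available. Theorem 3.2 treats the Lipschitz case and gives a linearly convergent algorithm. It contains the main theorem of [8], and it extends the condition of [10] to multivalued operators. Theorem 3.3 shows that the condition of Theorem 3.2 is exact. It shows the same for Theorem 3.1, apart from one borderline value of the angle, which we leave open.

## 2. Preliminaries

Let $H$ be a real Hilbert space. We write $CB(H)$ for the nonempty closed bounded subsets, $CC(H)$ for the nonempty closed convex subsets, and $\hat H$ for the Hausdorff distance. The angle between nonzero vectors is $\angle(d,e)\in[0,\pi]$; it satisfies the triangle inequality. The support function of a set $S$ is $\psi(S,e)=\sup_{a\in S}\langle a,e\rangle$. For closed bounded convex sets,
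$$\hat H(S,S')=\sup_{\|e\|=1}|\psi(S,e)-\psi(S',e)|. \tag{2.1}$$
For $S\in CC(H)$, $P_S$ is the projection onto $S$ and $\mathcal N(S,k)$ is the normal cone at $k$, taken to be empty if $k\notin S$. Thus $\nu\in\mathcal N(S,k)$ if and only if $k=P_S(k+\nu)$.

Let $g,h:H\to H$, $N:H^3\to H$, $K:H\to CC(H)$ and $f\in H$, and let $A,B,C,D$ map $H$ into its nonempty subsets. The *completely generalized quasivariational inequality* of [8] asks for $u\in H$, $x\in Au$, $y\in Bu$, $z\in Cu$ and $w\in Du$ such that
$$gu\in K(w),\qquad \langle hgu-N(x,y,z)+f,\ v-gu\rangle\ge0\quad\text{for all }v\in K(w). \tag{2.2}$$
Let $\mathrm{Sol}(f)$ be the set of all $u$ that occur in a solution. We call
$$F(u,y,z)=\{-N(x,y,z):x\in Au\}$$
the *principal term*. In this notation (2.2) reads
$$0\in hgu+f+F(u,y,z)+\mathcal N(K(w),gu).$$

**Special Cases**

Take $g=I$, $h=0$, $Du=\{u\}$ and $N(x,y,z)=-x$. Then (2.2) is the problem studied in [10] and [11] when $A$ is single-valued. If instead $K\equiv H$ and $A$ is multivalued, it is the inclusion $-f\in Au$ of [1] and [12].

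The following assumptions are in force throughout.

- **(S1)** $\|P_{K(w)}v-P_{K(w')}v\|\le\mu\|w-w'\|$ for all $v,w,w'\in H$.
- **(S2)** $g$ is $\delta$-strongly monotone and $p$-Lipschitz, with $0<\delta\le p$, and $h$ is $q$-Lipschitz.
- **(S3)** $B,C,D:H\to CB(H)$ are $\hat H$-Lipschitz with constants $\beta,\gamma,\xi$. The mapping $N$ is Lipschitz in its second and third arguments with constants $\eta,\zeta$.
- **(S4)** Every set $F(u,y,z)$ is closed, bounded and convex.

Assumptions (S1)–(S3) are those of [8], and (S4) is automatic for single-valued $A$. By (S3),
$$\hat H(F(u,y,z),F(u,y',z'))\le\eta\|y-y'\|+\zeta\|z-z'\|. \tag{2.3}$$
We put
$$j=qp+\eta\beta+\zeta\gamma,\qquad \theta_0=\arccos\frac\delta p+\arcsin\frac{\mu\xi}p .$$
The angle $\theta_0$ is used only when $\mu\xi<\delta$, and then $0\le\theta_0<\pi/2$.

**Definition 2.1.** Let $0\le\theta<\pi/2$ and $m\in\mathbb R$. We call $A$ *$(\theta,m)$-relaxed Lipschitz* with respect to the first argument of $N$ if
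$$\psi(F(u+d,y,z),e)\ge\psi(F(u,y,z),e)+m\langle d,e\rangle$$
for all $u,y,z\in H$ and all nonzero $d,e$ with $\angle(d,e)\le\theta$.

For $\theta=0$ this is the relaxed one-sided Lipschitz condition for $-F$. If in addition $A$ is single-valued, it is the relaxed Lipschitz condition of [8]. For $\theta>0$, single-valued $A$ and $\dim H\ge2$, it says that $F-mI$ is $\delta$-monotone in the sense of Kovalev [6], with constant $\sin\theta$.

**Definition 2.2.** We call $F$ *hemicontinuous* if, for all $u,y,z,e\in H$,
$$\limsup_{t\downarrow0}\psi(F(u+te,y,z),e)\le\psi(F(u,y,z),e).$$

We shall use Ekeland's principle [4] in the following form. Let $(X,\varrho)$ be a complete metric space, let $\Phi:X\to[0,\infty)$ be lower semicontinuous, and let $\omega_0\in X$. Then some $\omega\in X$ satisfies
$$\Phi(\omega)+\varrho(\omega,\omega_0)\le\Phi(\omega_0),\qquad \Phi(\omega')\ge\Phi(\omega)-\varrho(\omega',\omega)\quad\text{for all }\omega'\in X. \tag{2.4}$$

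## 3. Main Results

**Lemma 3.1.** *Let $0<b\le a$, $c\ge0$ and $\chi(s)=\sqrt{1-2sb+s^2a^2}+sc$ for $s>0$. If $c\ge b$, then $\chi\ge1$. If $c<b$, then $\vartheta=\arccos(b/a)+\arcsin(c/a)<\pi/2$, and $\chi$ attains its minimum $\sin\vartheta$ at $s=\cos\vartheta/\sqrt{a^2-c^2}$.*

*Proof.* The square root is at least $1-sb$, which gives the first claim. Now let $c<b$, $\varphi=\arccos(b/a)$ and $\varphi'=\arcsin(c/a)$. Then $\varphi'<\pi/2-\varphi$. The square root is the length of the vector $(\cos\varphi-sa,\sin\varphi)$. Its inner product with the unit vector $(\sin\varphi',\cos\varphi')$ is $\sin\vartheta-sc$, so $\chi(s)\ge\sin\vartheta$. At the stated $s$ the first vector is a nonnegative multiple of the second, and equality holds. □

**Lemma 3.2.** *(i) If $\nu\in\mathcal N(K(w),k)$ and $w'\in H$, there is $k'$ with $\nu\in\mathcal N(K(w'),k')$ and $\|k'-k\|\le\mu\|w'-w\|$.*

*(ii) If $\nu_n\in\mathcal N(K(w_n),k_n)$, $w_n\to w$, $k_n\to k$ and $\nu_n\rightharpoonup\nu$, then $\nu\in\mathcal N(K(w),k)$.*

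*Proof.* (i) For $t>0$ put $k_t=P_{K(w')}(k+t\nu)$. Since $k=P_{K(w)}(k+t\nu)$, (S1) gives $\|k_t-k\|\le\mu\|w'-w\|$. For $v\in K(w')$ we have
$$\langle\nu,v-k_t\rangle\le t^{-1}\|k_t-k\|\,\|v-k_t\|\to0\quad(t\to\infty).$$
Any weak cluster point of $k_t$ as $t\to\infty$ serves as $k'$.

(ii) By (i) there are $k_n'\to k$ with $\nu_n\in\mathcal N(K(w),k_n')$. Hence $k\in K(w)$, and we may pass to the limit in $\langle\nu_n,v-k_n'\rangle\le0$ for each $v\in K(w)$. □

The next lemma restores the constraint after a displacement, without changing the normal vector. Nadler's theorem [9] would supply such a point, but we also need to know the direction in which it lies.

**Lemma 3.3.** *Let $\mu\xi<\delta$ and $\theta_0<\theta_1<\pi/2$. There is a constant $M$ with the following property. If $w_0\in Du_0$, $\nu\in\mathcal N(K(w_0),k_0)$ and $b=k_0-gu_0\ne0$, then there are $u\ne u_0$ and $w\in Du$ such that*
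$$\nu\in\mathcal N(K(w),gu),\quad \angle(u-u_0,b)\le\theta_1,\quad \|u-u_0\|\le M\|b\|,\quad \|w-w_0\|\le M\|u-u_0\|.$$

*Proof.* By Lemma 3.1 we can choose $s>0$, $\xi'>\xi$ and $\kappa$ with
$$\kappa_1:=\sqrt{1-2s\delta+s^2p^2}+s\mu\xi'<\kappa<\sin\theta_1 .$$
Put $\varepsilon=\sin\theta_1-\kappa$ and $c_1=1+\xi'+\mu\xi'$. Let $X$ be the set of triples $\omega=(u,w,k)$ with $w\in Du$ and $\nu\in\mathcal N(K(w),k)$. By (S3) and Lemma 3.2(ii), $X$ is closed in $H^3$, which we equip with the sum norm. It contains $\omega_0=(u_0,w_0,k_0)$. Define
$$R(\omega)=s(k-gu),\qquad Q(\omega)=(1-\kappa^2)(u-u_0)+R(\omega)-sb,$$
$$\Phi(\omega)=\big(\varepsilon^2s^2\|b\|^2+\|Q(\omega)\|^2\big)^{1/2}+\kappa\|R(\omega)\|.$$
Then $\Phi$ is continuous and $\Phi(\omega_0)=s\|b\|\sin\theta_1$.

Given $\omega\in X$ and $d\ne0$, choose $w'\in D(u+d)$ with $\|w'-w\|\le\xi'\|d\|$, and then choose $k'$ by Lemma 3.2(i). The point $\omega'=(u+d,w',k')$ lies in $X$, and $\|\omega'-\omega\|\le c_1\|d\|$. Moreover,
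$$R(\omega')-R(\omega)=-d+v,\qquad Q(\omega')-Q(\omega)=-\kappa^2d+v,$$
where $v=d-s(g(u+d)-gu)+s(k'-k)$ satisfies $\|v\|\le\kappa_1\|d\|$.

Suppose that $R(\omega)\ne0$, and set
$$\ell_1=\frac{R(\omega)}{\|R(\omega)\|},\qquad \ell_2=\frac{Q(\omega)}{(\varepsilon^2s^2\|b\|^2+\|Q(\omega)\|^2)^{1/2}}.$$
We have $\|\ell_1+\kappa\ell_2\|\ge1-\kappa$ and
$$\|\ell_1+\kappa\ell_2\|^2-\|\kappa\ell_1+\ell_2\|^2=(1-\kappa^2)(1-\|\ell_2\|^2)\ge0 .$$
Take $d=t(\ell_1+\kappa\ell_2)$. As $t\downarrow0$,
$$
\begin{aligned}
\Phi(\omega')-\Phi(\omega)&=-\kappa\langle\ell_1+\kappa\ell_2,d\rangle+\langle\kappa\ell_1+\ell_2,v\rangle+o(\|d\|)\\
&\le-(\kappa-\kappa_1)(1-\kappa)\|d\|+o(\|d\|).
\end{aligned}\tag{3.1}
$$

Apply (2.4) with the metric $c_2\|\omega-\omega'\|$, where $c_2=(\kappa-\kappa_1)(1-\kappa)/(2c_1)$. By (3.1), the resulting point $\omega=(u,w,k)$ has $R(\omega)=0$, that is, $k=gu$. The first inequality in (2.4) gives
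$$\|(1-\kappa^2)(u-u_0)-sb\|\le s\|b\|\sin\theta_1,\qquad \|\omega-\omega_0\|\le s\|b\|/c_2 .$$
The left estimate implies $\|u-u_0\|\ge(1-\sin\theta_1)s\|b\|>0$ and $\angle(u-u_0,b)\le\theta_1$. Hence $M=c_2^{-1}\max\{s,(1-\sin\theta_1)^{-1}\}$ has the required property. □

Part (ii) of the following lemma is a multivalued form of Zarantonello's contraction estimate [16].

**Lemma 3.4.** *Let $0<\tau\le L$. Suppose that $A$ is $(0,\tau)$-relaxed Lipschitz and that*
$$\hat H(F(u,y,z),F(v,y,z))\le L\|u-v\|\quad\text{for all }u,v,y,z\in H. \tag{3.2}$$
*Then the following hold.*

*(i) $A$ is $(\theta,\ \tau-\sqrt{L^2-\tau^2}\tan\theta)$-relaxed Lipschitz for every $\theta\in[0,\pi/2)$.*

*(ii) For $r>0$, the mapping $u\mapsto u-rF(u,y,z)$ is $\hat H$-Lipschitz with constant $\sqrt{1-2r\tau+r^2L^2}$.*

*Proof.* Fix $u,y,z,d$ and a unit vector $e$. On $E=\operatorname{span}\{d,e\}$ consider $\phi(v)=\psi(F(u+v,y,z),e)$. This function is $L$-Lipschitz, and $\phi(v+te)\ge\phi(v)+\tau t$ for $t\ge0$. Its mollifications on $E$ have the same two properties, so their gradients lie in the compact set
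$$\{b\in E:\ \|b\|\le L,\ \langle b,e\rangle\ge\tau\}.$$
The mean value theorem and a passage to the limit give a vector $b$ in this set with $\phi(d)-\phi(0)=\langle b,d\rangle$.

The component of $b$ orthogonal to $e$ has norm at most $\sqrt{L^2-\tau^2}$. If $\angle(d,e)\le\theta$, the corresponding component of $d$ has norm at most $\langle d,e\rangle\tan\theta$. This proves (i).

When $u$ is replaced by $u+d$, the value $\psi(rF(u,y,z)-u,e)$ changes by $\langle rb-e,d\rangle$. Since $\|rb-e\|^2\le1-2r\tau+r^2L^2$, (ii) follows from (2.1). □

**Algorithm 3.1.** Fix $r,s>0$ and $0<\lambda\le s$, and put $\rho=r/s$. Start from $u_0\in H$, $y_0\in Bu_0$, $z_0\in Cu_0$, $w_0\in Du_0$ and $a_0\in F(u_0,y_0,z_0)$. For $n\ge0$ set
$$u_{n+1}=u_n+\lambda\big\{P_{K(w_n)}[gu_n-\rho(hgu_n+a_n+f)]-gu_n\big\}. \tag{3.3}$$
Following [8] and [9], choose $y_{n+1}\in Bu_{n+1}$ with
$$\|y_{n+1}-y_n\|\le\big(1+(n+1)^{-1}\big)\hat H(Bu_{n+1},Bu_n),$$
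and choose $z_{n+1}\in Cu_{n+1}$ and $w_{n+1}\in Du_{n+1}$ in the same way. Finally, set
$$a_{n+1}=P_{F(u_{n+1},y_{n+1},z_{n+1})}\big(a_n+r^{-1}(u_{n+1}-u_n)\big). \tag{3.4}$$

**Remark 3.1.** For single-valued $A$, rule (3.4) gives $a_n=-N(Au_n,y_n,z_n)$. With $s=1$ we then recover Algorithm 3.1 of [8].

Call $\omega=(u,y,z,w)$ *admissible* if $y\in Bu$, $z\in Cu$, $w\in Du$ and $gu\in K(w)$. For such $\omega$ put
$$G(\omega)=hgu+f+F(u,y,z),\qquad V_f(\omega)=\operatorname{dist}\big(0,\ G(\omega)+\mathcal N(K(w),gu)\big).$$
By (S4), the set $G(\omega)$ is weakly compact, so the sum above is closed and convex. It therefore has a unique element of least norm. In particular, $V_f(\omega)=0$ exactly when $\omega$, together with some $x\in Au$, solves (2.2).

**Theorem 3.1.** *Assume (S1)–(S4). Let $F$ be hemicontinuous, and let $A$ be $(\theta,m)$-relaxed Lipschitz with respect to the first argument of $N$. Suppose that*
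$$\mu\xi<\delta,\qquad \theta>\theta_0,\qquad c_0:=m\cos\theta_0-j>0. \tag{3.5}$$
*Then (2.2) has a solution for every $f\in H$. Moreover, for every admissible $\omega_0=(u_0,y_0,z_0,w_0)$ and all $f,f'\in H$,*
$$\operatorname{dist}(u_0,\mathrm{Sol}(f))\le\frac{V_f(\omega_0)}{c_0},\qquad \hat H(\mathrm{Sol}(f),\mathrm{Sol}(f'))\le\frac{\|f-f'\|}{c_0}. \tag{3.6}$$

*Proof.* Write $V=V_f$, and let $X$ be the set of admissible quadruples. It is closed in $H^4$, which we equip with the sum norm. It is nonempty by Lemma 3.3 applied with $\nu=0$. Note that $m>0$ and $\theta>0$.

*Step 1: $V$ is lower semicontinuous.* Let $(u_n,y_n,z_n)\to(u,y,z)$, $e\ne0$ and $t>0$. For large $n$ we have $\angle(u+te-u_n,e)\le\theta$, and hence
$$\psi(F(u_n,y,z),e)\le\psi(F(u+te,y,z),e).$$
Let $n\to\infty$ and then $t\downarrow0$. Hemicontinuity and (2.3) give
$$\limsup_n\psi(F(u_n,y_n,z_n),e)\le\psi(F(u,y,z),e). \tag{3.7}$$

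Now let $\omega_n\to\omega$ in $X$ with $V(\omega_n)\to l<\infty$. Write $V(\omega_n)=\|a_n+\nu_n\|$ with $a_n\in G(\omega_n)$ and $\nu_n\in\mathcal N(K(w_n),gu_n)$. By (3.7) and the uniform boundedness principle, $(a_n)$ is bounded, and therefore so is $(\nu_n)$. Along a subsequence, $a_n\rightharpoonup a$ and $\nu_n\rightharpoonup\nu$. By (3.7) and (S4) we have $a\in G(\omega)$, and by Lemma 3.2(ii) we have $\nu\in\mathcal N(K(w),gu)$. Thus $V(\omega)\le l$.

*Step 2: a trial point.* Fix $c\in(0,c_0)$. Choose $\theta_0<\theta_1<\theta_2<\theta$, $\beta'>\beta$ and $\gamma'>\gamma$ so that
$$c':=m\cos\theta_2-j'>c,\qquad\text{where } j'=qp+\eta\beta'+\zeta\gamma' .$$
Let $M$ be the constant of Lemma 3.3 for $\theta_1$.

Let $\omega=(u,y,z,w)\in X$ with $V(\omega)>0$, and put $k=gu$. Choose $a\in G(\omega)$ and $\nu\in\mathcal N(K(w),k)$ with $\|a+\nu\|=V(\omega)$, and put $e=-a-\nu$. For $t>0$ define
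$$k_t=P_{K(w)}(k-ta),\qquad e_t=\frac{k_t-k}{t},\qquad \nu_t=-a-e_t .$$
Then $\nu_t\in\mathcal N(K(w),k_t)$. Since $k=P_{K(w)}(k+t\nu)$, we have $\|e_t\|\le\|e\|$.

Let $\bar e$ be a weak limit of $e_t$ along a sequence $t\downarrow0$. By Lemma 3.2(ii), $-\bar e\in a+\mathcal N(K(w),k)$. Also $\|\bar e\|\le\|e\|$, so uniqueness of the element of least norm gives $\bar e=e$. Together with $\|e_t\|\le\|e\|$, this shows that $e_t\to e$ strongly. Hence $\nu_t\to\nu$ strongly as well.

For small $t$, apply Lemma 3.3 to $u,w,k_t,\nu_t$, with $b=te_t\ne0$. We obtain $u_t=u+d_t$ and $w_t\in Du_t$ such that
$$\nu_t\in\mathcal N(K(w_t),gu_t),\quad 0\ne d_t\to0,\quad \angle(d_t,e_t)\le\theta_1,\quad \|w_t-w\|\le M\|d_t\|. \tag{3.8}$$

*Step 3: the residual decreases.* Let $U$ be a closed ball with centre $e$ and radius $\varepsilon\in(0,\|e\|)$, so small that $\angle(v,e)\le(\theta_2-\theta_1)/2$ for $v\in U$. For small $t$ we have $e_t\in U$, and then $\angle(d_t,v)\le\theta_2$ for all $v\in U$. Put
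$$S_t=hgu+f+F(u_t,y,z)+\nu_t .$$
Since $a\in G(\omega)$ and $a+\nu_t=-e_t$, Definition 2.1 gives
$$\psi(S_t,v)\ge-\langle e_t,v\rangle+m\cos\theta_2\,\|d_t\|\,\|v\|\quad\text{for all }v\in U. \tag{3.9}$$

Let $-v_t$ be the element of least norm of $S_t$. Then $\psi(S_t,v_t)=-\|v_t\|^2$, and $\psi(S_t,v)\ge-\langle v_t,v\rangle$ for all $v$. It follows that $v_t$ minimizes the convex function
$$\phi_t(v)=\psi(S_t,v)+\tfrac12\|v\|^2 .$$
We claim that $v_t\in U$ for small $t$.

The element of least norm of $G(\omega)+\nu$ is $-e$, so $\psi(G(\omega)+\nu,e)=-\|e\|^2$. By (3.7) and $\nu_t\to\nu$,
$$\limsup_{t\downarrow0}\phi_t(e)\le-\tfrac12\|e\|^2 .$$
For $\|v-e\|=\varepsilon$, on the other hand, (3.9) gives
$$\phi_t(v)\ge\tfrac12\|v-e_t\|^2-\tfrac12\|e_t\|^2\ge\tfrac12\big(\varepsilon-\|e_t-e\|\big)^2-\tfrac12\|e\|^2 .$$
So for small $t$ we have $\phi_t>\phi_t(e)$ on the boundary of $U$. By convexity, $\phi_t\le\phi_t(e)$ on the segment from $e$ to $v_t$. This segment therefore misses the boundary of $U$, which proves the claim.

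Fix such a $t$. Put $v=v_t$ in (3.9) and divide by $\|v_t\|>0$. This gives
$$\|v_t\|\le\|e\|-m\cos\theta_2\,\|d_t\| .$$
Choose $y'\in Bu_t$ and $z'\in Cu_t$ with $\|y'-y\|\le\beta'\|d_t\|$ and $\|z'-z\|\le\gamma'\|d_t\|$. By (3.8), the quadruple $\omega'=(u_t,y',z',w_t)$ is admissible. By (S2) and (2.3), $\hat H(G(\omega')+\nu_t,S_t)\le j'\|d_t\|$. Consequently
$$V(\omega')\le V(\omega)-c'\|d_t\|,\qquad \|\omega'-\omega\|\le M'\|d_t\|, \tag{3.10}$$
where $M'=1+\beta'+\gamma'+M$ does not depend on $\omega$.

*Step 4: conclusion.* Apply (2.4) to $V$ on $X$, starting from $\omega_0$, with the complete metric
$$\varrho(\omega,\omega')=c\|u-u'\|+\frac{c'-c}{2M'}\|\omega-\omega'\| .$$
If the resulting point $\omega$ had $V(\omega)>0$, then (3.10) would contradict the second inequality in (2.4). Hence $\omega$ yields a solution, and $\|u-u_0\|\le V(\omega_0)/c$. Letting $c\uparrow c_0$ gives the first estimate in (3.6).

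If $\omega_0$ comes from a solution for $f'$, then $V_f(\omega_0)\le\|f-f'\|$. The second estimate follows by symmetry. □

We turn to the Lipschitz case. Condition (3.2) holds with $L=\sigma\alpha$ if $A$ is $\hat H$-Lipschitz with constant $\alpha$ and $N$ is $\sigma$-Lipschitz in its first argument. Put
$$\chi_1(r)=\sqrt{1-2r\tau+r^2L^2}+rj,\qquad \chi_2(s)=\sqrt{1-2s\delta+s^2p^2}+s\mu\xi .$$

**Theorem 3.2.** *Assume (S1)–(S4). Let $A$ be $(0,\tau)$-relaxed Lipschitz, and let (3.2) hold with $0<\tau\le L$. Suppose that $j<\tau$, $\mu\xi<\delta$ and*
$$\arccos\frac\tau L+\arcsin\frac jL+\arccos\frac\delta p+\arcsin\frac{\mu\xi}p<\frac\pi2 . \tag{3.11}$$
*Then the following hold.*

*(i) The conclusions of Theorem 3.1 hold with $c_0=L\cos(\theta_0+\arccos(\tau/L))-j>0$.*

*(ii) There are $r,s>0$ with $\chi:=(\chi_1(r)^2+\chi_2(s)^2)^{1/2}<1$. For any such pair, any $\lambda\in(0,s]$ and any starting data, the sequence $(u_n,y_n,z_n,w_n,a_n)$ of Algorithm 3.1 converges to $(u,y,z,w,-N(x,y,z))$, where $(u,x,y,z,w)$ solves (2.2). The convergence is R-linear, with factor at most $1-(\lambda/s)(1-\chi)$.*

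*Proof.* (i) By (3.2), $F$ is hemicontinuous. By Lemma 3.4(i), $A$ is $(\theta,m_\theta)$-relaxed Lipschitz with $m_\theta=\tau-\sqrt{L^2-\tau^2}\tan\theta$. As $\theta\downarrow\theta_0$,
$$m_\theta\cos\theta_0\to L\cos(\theta_0+\arccos(\tau/L)),$$
and this limit exceeds $j$ by (3.11). Apply Theorem 3.1 and let $\theta\downarrow\theta_0$.

(ii) Put $\theta_*=\arccos(\tau/L)+\arcsin(j/L)$. By Lemma 3.1, $\min\chi_1=\sin\theta_*$ and $\min\chi_2=\sin\theta_0$, with explicit minimizers. Condition (3.11) is equivalent to $\sin^2\theta_*+\sin^2\theta_0<1$, so suitable $r,s$ exist.

Let $k_n$ be the value of the projection in (3.3), and define
$$\Phi_n=u_n-r(hgu_n+a_n+f),\quad \Psi_n=u_n-sgu_n,\quad v_n=\Psi_n+sk_n,\quad \nu_n=\Phi_n-v_n .$$
Then
$$\nu_n=s[gu_n-\rho(hgu_n+a_n+f)-k_n]\in\mathcal N(K(w_n),k_n),\qquad u_{n+1}=\Big(1-\frac\lambda s\Big)u_n+\frac\lambda s v_n .$$
Write $\Delta_n=\|u_n-u_{n-1}\|$. By (3.4), Lemma 3.4(ii) and (2.3),
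$$
\begin{aligned}
\|(u_n-ra_n)-(u_{n-1}-ra_{n-1})\|&=\operatorname{dist}\big(u_{n-1}-ra_{n-1},\ u_n-rF(u_n,y_n,z_n)\big)\\
&\le\Big(\sqrt{1-2r\tau+r^2L^2}+r(1+n^{-1})(\eta\beta+\zeta\gamma)\Big)\Delta_n .
\end{aligned}\tag{3.12}
$$
By Lemma 3.2(i) there is $k'$ with $\nu_{n-1}\in\mathcal N(K(w_n),k')$ and $\|k'-k_{n-1}\|\le\mu\xi(1+n^{-1})\Delta_n$. Set
$$X_n=\Phi_n-\Phi_{n-1},\qquad Y_n=\Psi_n-\Psi_{n-1}+s(k'-k_{n-1}),\qquad Z_n=v_n-v_{n-1}.$$
Then $\|X_n\|\le(\chi_1(r)+O(1/n))\Delta_n$ and $\|Y_n\|\le(\chi_2(s)+O(1/n))\Delta_n$. Monotonicity of the normal cone of $K(w_n)$ gives
$$\langle X_n-Z_n,Z_n-Y_n\rangle=s\langle\nu_n-\nu_{n-1},k_n-k'\rangle\ge0 .$$
Therefore
$$\|X_n\|^2+\|Y_n\|^2-\|Z_n\|^2=\|X_n+Y_n-Z_n\|^2+2\langle X_n-Z_n,Z_n-Y_n\rangle\ge0 .$$
Hence $\|Z_n\|\le(\chi+O(1/n))\Delta_n$, and
$$\Delta_{n+1}\le\big(1-(\lambda/s)(1-\chi)+O(1/n)\big)\Delta_n .$$

Thus $(u_n)$ converges at the stated rate. The increments of $y_n,z_n,w_n$ are $O(\Delta_n)$, and by (3.12) so are those of $a_n$. These sequences therefore converge at the same rate. Call the limits $u,y,z,w,a$. Lipschitz continuity and closedness of the values give $y\in Bu$, $z\in Cu$, $w\in Du$ and $a\in F(u,y,z)$.

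Finally, $k_n=gu_n+(u_{n+1}-u_n)/\lambda\to gu$ and $\nu_n\to-r(hgu+a+f)$. By Lemma 3.2(ii), $-(hgu+a+f)\in\mathcal N(K(w),gu)$. This is (2.2). □

The examples in the next proof extend the planar construction of Wachsmuth [14, Theorem 3.6].

**Theorem 3.3.** *Fix $0<\delta\le p$ and $q,\mu,\xi,\beta,\gamma,\eta,\zeta\ge0$.*

*(a) Let $0<\tau\le L$, and suppose that $j\ge\tau$, or $\mu\xi\ge\delta$, or (3.11) fails. Then there is an instance of (2.2) in $\mathbb R^2$ that satisfies the other hypotheses of Theorem 3.2 with these constants and has no solution.*

*(b) Let $m>0$ and $0\le\theta<\pi/2$, and suppose that $\mu\xi\ge\delta$, or $\theta<\theta_0$, or $m\cos\theta_0\le j$. Then there is an instance in $\mathbb R^2$ that satisfies all hypotheses of Theorem 3.1 except (3.5), with these constants, and has no solution.*

*In both cases $A,B,C,D,g,h,N$ can be taken single-valued and linear.*

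*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. In case (a) let
$$\mathcal A_0=\{Le^{i\varphi}:|\varphi|\le\arccos(\tau/L)\},$$
and in case (b) let
$$\mathcal A_0=\{m+te^{i\varphi}:t\ge0,\ |\varphi|\le\pi/2-\theta\}.$$
Take $a_0\in\mathcal A_0$, a real $\vartheta$ with $|\vartheta|\le\arccos(\delta/p)$, complex numbers $\epsilon_1,\epsilon_2$ of modulus at most $1$, and a set $S\in CC(\mathbb C)$. Define
$$Au=u,\quad Bu=\beta u,\quad Cu=\gamma u,\quad Du=\epsilon_2\xi u,\quad K(w)=\mu w+S,$$
$$gu=pe^{i\vartheta}u,\quad hv=\epsilon_1qe^{-i\vartheta}v,\quad N(x,y,z)=-a_0x-\epsilon_1(\eta y+\zeta z).$$
These data have the required constants. Problem (2.2) becomes
$$0\in au+f+\mathcal N(S,bu),\qquad a=a_0+\epsilon_1j,\quad b=pe^{i\vartheta}-\epsilon_2\mu\xi .$$

If $\operatorname{Re}(a\bar b)=0$, we can choose $S$ and $f$ so that there is no solution. For $b=0$, take $S=\{1\}$. For $b\ne0$, take $S=b\mathbb R$ and $f=b$. A solution $u$ would then be real and satisfy $0=\langle au+b,b\rangle=|b|^2$, which is impossible.

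The numbers $a$ and $b$ range independently over connected sets, each of which contains a positive number. So it suffices to find one pair with $\operatorname{Re}(a\bar b)\le0$.

If $\mu\xi\ge\delta$, take $a>0$ and $b\in i\mathbb R$. Otherwise $b$ can be chosen nonzero with argument $-\theta_0$, by drawing a tangent from $0$ to the disc of radius $\mu\xi$ about $pe^{-i\arccos(\delta/p)}$.

In case (a), if $j\ge\tau$, take $a\in i\mathbb R$ and $b=p$. If $j<\tau$, the same tangent construction gives $a\ne0$ with argument $\theta_*$. Together with $b$ of argument $-\theta_0$ this suffices, since $\pi/2\le\theta_*+\theta_0<\pi$.

In case (b), take $b$ with argument $-\theta_0$. If $m\cos\theta_0\le j$, take $a=m-m\cos\theta_0\,e^{-i\theta_0}$. If $\theta<\theta_0$, take $a=m+te^{i(\pi/2-\theta)}$ with $t$ large. □

**Example 3.1.** This example shows how irregular the principal term in Theorem 3.1 may be. Let $\mathbb B$ be the closed unit ball of $H$ and $e_0$ a unit vector. Put
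$$E(u)=\begin{cases}\mathbb B,&\langle u,e_0\rangle<0,\\[2pt] \overline{\operatorname{co}}\big(\mathbb B\cup\{2e_0/\sqrt3\}\big),&\langle u,e_0\rangle\ge0 .\end{cases}$$
Let $m>0$, $N(x,y,z)=-x$ and $Au=mu+\|u\|u+E(u)$.

The support functions of the two values of $E$ differ only when $\angle(e,e_0)<\pi/6$. In that case $\angle(d,e)\le\pi/3$ forces $\langle d,e_0\rangle>0$, so $\psi(E(u+d),e)\ge\psi(E(u),e)$. The derivative of $\|u\|u$ is within $\frac12\|u\|$ of $\frac32\|u\|I$ in operator norm. It therefore turns vectors by at most $\arcsin\frac13<\pi/6$.

Thus $A$ is $(\pi/3,m)$-relaxed Lipschitz. It is hemicontinuous because the larger value of $E$ is used on a closed set. However, $A$ is discontinuous, is not monotone, and has no Lipschitz selection. Its values are noncompact when $\dim H=\infty$.

**Example 3.2.** Convexity in (S4) cannot be omitted from either existence theorem. In $\mathbb R^2$ put
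$$\epsilon(u)=\tfrac16\min\{1,(2\|u\|-1)_+\}.$$
Let $E(u)$ be the unit circle if $\|u\|\le\frac12$, and otherwise let $E(u)=\{e:\|e\|=1,\ \angle(e,-u)\ge\epsilon(u)\}$.

The angular distance from a unit vector $e$ to $E(u)$ is $\vartheta(u,e)=(\epsilon(u)-\angle(e,-u))_+$, read as $0$ for $\|u\|\le\frac12$. It is at most $\frac16$ and is $3$-Lipschitz in $u$. Hence $E$ is $\hat H$-Lipschitz with constant $3$, and $\psi(E(u),e)=\cos\vartheta(u,e)$ is $\frac12$-Lipschitz in $u$.

Take $Au=u+E(u)$, $N(x,y,z)=-x$, $g=I$, $h=0$, $K\equiv\mathbb R^2$, $B=C=D=I$ and $f=0$. The values of $A$ are compact, $\tau=\frac12$, $L=4$ and $j=\theta_0=0$. The proof of Lemma 3.4(i) does not use convexity, so all other hypotheses of Theorems 3.1 and 3.2 hold. But $0\in Au$ would require $\|u\|=1$ and $-u\in E(u)$, which is impossible.

**Remark 3.2.** With $L=\sigma\alpha$, the numerical conditions of [8, Theorem 3.1] amount to
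$$\chi_1(\rho)+\chi_2(1)+\sqrt{1-2\delta+p^2}<1 .$$
This implies $\chi_1(\rho)^2+\chi_2(1)^2<1$. By Lemma 3.1, it then implies $j<\tau$, $\mu\xi<\delta$ and (3.11). So Theorem 3.2 with $s=1$ contains that theorem, including the convergence of its algorithm.

The gain is strict even for single-valued $A$. The condition of [8] forces $\delta/p>\sqrt3/2$, whereas (3.11) admits every ratio $\delta/p>0$ when $\tau/L$ is close enough to $1$ and $j$, $\mu\xi$ are small enough. For $g=I$ and $j=0$, the condition of [8] is $\mu\xi<1-\sqrt{1-\tau^2/L^2}$. In that case (3.11) becomes $\mu\xi<\tau/L$, the bound of [10], which now holds for multivalued $A$ satisfying (S4) as well.

**Remark 3.3.** Theorems 3.1 and 3.3(b) leave undecided only the case $\theta=\theta_0$ with $m\cos\theta_0>j$. We claim convergence of Algorithm 3.1 only under the Lipschitz condition (3.2).

## References

[1] W.-J. Beyn, J. Rieger, A numerical method for the solution of relaxed one-sided Lipschitz algebraic inclusions, arXiv:1308.3639.

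[2] T. Donchev, E. Farkhi, Stability and Euler approximation of one-sided Lipschitz differential inclusions, *SIAM J. Control Optim.*, **36** (1998), 780-796.

[3] T. Donchev, P. Georgiev, Relaxed submonotone mappings, *Abstr. Appl. Anal.*, **2003**, No. 1 (2003).

[4] I. Ekeland, On the variational principle, *J. Math. Anal. Appl.*, **47** (1974), 324-353.

[5] L. Hörmander, Sur la fonction d'appui des ensembles convexes dans un espace localement convexe, *Ark. Mat.*, **3** (1955), 181-186 (the source of formula (2.1)).

[6] L.V. Kovalev, Quasiconformal geometry of monotone mappings, *J. London Math. Soc.*, **75** (2007), 391-408.

[7] L.W. Liu, Y.Q. Li, On generalized set-valued variational inclusions, *J. Math. Anal. Appl.*, **261** (2001), 231-240.

[8] Z. Liu, J.S. Ume, S.M. Kang, Completely generalized quasivariational inequalities, *Int. J. Pure Appl. Math.*, **16** (2004), 99-110.

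[9] S.B. Nadler Jr., Multi-valued contraction mappings, *Pacific J. Math.*, **30** (1969), 475-488.

[10] Yu. Nesterov, L. Scrimali, Solving strongly monotone variational and quasi-variational inequalities, *Discrete Contin. Dyn. Syst.*, **31** (2011), 1383-1396.

[11] M.A. Noor, W. Oettli, On general nonlinear complementarity problems and quasi-equilibria, *Le Matematiche*, **49** (1994), 313-331.

[12] J. Rieger, T. Weth, On the solvability of relaxed one-sided Lipschitz inclusions in Hilbert spaces, arXiv:1501.00380.

[13] G. Smith, A. Jalilzadeh, Residual feedback for transformed-state equilibrium seeking via general variational inequalities, arXiv:2609.36286.

[14] G. Wachsmuth, Elliptic quasi-variational inequalities under a smallness assumption: Uniqueness, differential stability and optimal control, arXiv:1909.02934.

[15] Y. Yao, L.O. Jolaoso, Y. Shehu, Linear convergence results for inertial type projection algorithm for quasi-variational inequalities, arXiv:2404.13912.

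[16] E.H. Zarantonello, *Solving Functional Equations by Contractive Averaging*, Technical Report 160, Mathematics Research Center, Madison (1960).
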